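\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{A Short Proof of the Boundedness Theorem for Time-Delayed Adaptive Robust Control via Infeasibility of Its Stability Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Roy and Kar that Time-Delayed Adaptive Robust Control (TARC) is uniformly ultimately bounded whenever a certain block matrix is positive definite. The proof consists of one congruence and one trace. It shows that the matrix is never positive definite, so the theorem holds as stated, but vacuously. Two further results identify what remains true for actual parameters. First, ultimate boundedness is proved under conditions that can be satisfied, provided that the switching gain is bounded or that the forcing term obeys the energy bound postulated in the original proof. No Lyapunov-Krasovskii functional or case analysis of the adaptive law is needed. Second, such a proviso cannot be omitted. If the lumped uncertainty is treated as an arbitrary bounded input, the original adaptive law admits no uniform ultimate bound for any stabilizing gains and positive delays.
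\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}
\IEEEPARstart{T}{ime-delayed} control replaces the unknown part of an Euler-Lagrange model by an estimate formed from recent data \cite{HG}. Roy and Kar \cite{RK} combined it with the derivative estimator of \cite{RJ} and an adaptive switching term, and called the resulting position-feedback controller TARC. Their main result \cite[Theorem 3]{RK} states that the closed loop is uniformly ultimately bounded (UUB) under a matrix inequality $\Theta>0$. The argument uses a Lyapunov-Krasovskii functional with eight terms, integral inequalities of Jensen type, and a separate estimate for each branch of the adaptive law. The resulting bounds depend on the switching gain and on a postulated constant $\Gamma$. The closest later work \cite{RKL} modifies the sliding variable and the adaptive law and carries out the same kind of analysis in more detail. We know of no shorter proof.

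Several neighbouring ideas are used below. A test that treats a delayed term independently of its delay must remain valid when that delay is zero. This principle is classical \cite{GKC,SG}, and our main proof applies it to $\Theta$. Stability under delayed approximation of derivatives, for small delays, is also well established \cite{FS,SF}. A recent design for Euler-Lagrange systems \cite{PJ} obtains it by first bounding the feedback gain. Drift of adapted parameters under bounded disturbances, and projection as its remedy, are standard topics \cite{IS}. Finally, the assumption that the time-delay estimation error is bounded has been criticized in \cite{Har}. That objection is independent of the present paper, which keeps the assumption.

\subsection{Problem Definitions and Contributions}
Three questions are answered.
\begin{itemize}
\item \textit{\textbf{Problem 1:} Prove \cite[Theorem 3]{RK}, with its original hypotheses, as simply as possible.}

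Theorem \ref{t1} does so in a few lines, using no auxiliary result. The proof shows that $\Theta>0$ would make a matrix of zero trace Hurwitz. The hypothesis is therefore empty, a fact we have not found recorded elsewhere.

\item \textit{\textbf{Problem 2:} Obtain the intended bound without relying on an empty hypothesis.}

Theorem \ref{t2} and Corollary \ref{c1} do so when the gain is bounded or the constant $\Gamma$ of \cite{RK} exists. For the error equation printed in \cite{RK}, a satisfiable part of $\Theta>0$ suffices. For the equation that the controller actually produces, which has one more term, an explicit bound on the delays suffices.

\item \textit{\textbf{Problem 3:} Decide whether a better condition on the gains and delays would make this proviso unnecessary.}

Theorem \ref{t3} shows that it would not, for the adaptive law of \cite{RK}, if nothing is known about the lumped uncertainty except a bound.
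\end{itemize}

\subsection{Organization}
Section II recalls the controller, proves the main theorem, and then treats Problems 2 and 3. The proof of the main theorem is independent of everything that follows it. Section III concludes, and the Appendix proves Theorem \ref{t3}.

\subsection{Notations}
We write $\mu_h$ for $\mu(t-h)$. The symbols $\|\cdot\|$, $\lambda_{\min}$, $\tr$ and $(\cdot)^*$ denote the Euclidean or induced norm, the least eigenvalue, the trace and the conjugate transpose. Inequalities between symmetric matrices refer to definiteness.

\section{Controller Analysis}

\subsection{Time-Delayed Adaptive Robust Control: Revisited}
The plant and the control input of \cite{RK} are
\begin{equation}\label{plant}
M(q)\ddot q+N(q,\dot q)=\tau,\qquad \tau=\hat Mu+\hat N,
\end{equation}
where $q\in\mathbb R^n$, $\hat M$ is the nominal inertia, and $\hat N$ estimates $N$ from data delayed by $h>0$. For a reference $q^d$, let $e_1=q-q^d$ and $e=[e_1^T\ \ \dot e_1^T]^T$. Given positive definite gains $K_1,K_2$, put
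\[
A_1=\begin{bmatrix}0&I\\0&0\end{bmatrix},\quad
B=\begin{bmatrix}0\\I\end{bmatrix},\quad
B_1=-B\begin{bmatrix}K_1&K_2\end{bmatrix},\quad
\bar B=B\begin{bmatrix}K_2&0\end{bmatrix},\quad
\breve B=B\begin{bmatrix}0&K_2\end{bmatrix}.
\]
The matrix $A=A_1+B_1$ is Hurwitz, and $P>0$ solves $A^TP+PA=-Q$ for some $Q>0$.

The velocity error is estimated over a window of length $\varsigma>0$ by
\[
\dot{\hat e}_1=\int_{-\varsigma}^0A_d(\psi)q(t+\psi)\,d\psi-\dot q^d .
\]
The kernel of \cite{RJ} has the form $A_d(\psi)=\varsigma^{-2}\chi(\psi/\varsigma)$, where the polynomial $\chi$ depends only on the order of the estimator. The estimator is exact on affine functions, that is,
\begin{equation}\label{mom}
\int_{-\varsigma}^0A_d(\psi)\,d\psi=0,\qquad \int_{-\varsigma}^0\psi A_d(\psi)\,d\psi=1 .
\end{equation}
With $s=B^TP[e_1^T\ \ \dot{\hat e}_1^T]^T$ and positive scalars $\alpha,\epsilon,\gamma$, the TARC law is
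\begin{gather}
u=\ddot q^d-K_1e_1-K_2\dot{\hat e}_1+\Delta u,\qquad
\Delta u=-\frac{\alpha\hat c\,s}{\max\{\|s\|,\epsilon\}},\label{law}\\
\dot{\hat c}=\begin{cases}
\|s\|,&\hat c>\gamma,\ f>0,\\
-\|s\|,&\hat c>\gamma,\ f\le0,\\
\gamma,&\hat c\le\gamma,
\end{cases}\label{adapt}
\end{gather}
where sliding along $\hat c=\gamma$ is allowed. The function $f$ is left to the designer. The choice made in \cite{RK} is $f=\|s\|-\|s_h\|$.

The lumped uncertainty $\sigma_1$ is defined by $\ddot e_1=u_h-\ddot q^d_h+\sigma_1$.

\begin{assumption}\label{a1}
There is a constant $c>0$, unknown to the controller, such that $\|\sigma_1\|\le c$.
\end{assumption}

The loop is UUB if bounded sets of initial data give uniformly bounded errors that enter a fixed ball within a uniform time and remain there. All these bounds must hold for every $\sigma_1$ allowed by Assumption \ref{a1}.

\subsection{The Boundedness Theorem}
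For scalars $\beta>0$, $\xi>1$ and matrices $D,L>0$, set
\begin{gather*}
\delta=\frac{h^2}{\beta},\qquad \kappa^2=\varsigma\int_{-\varsigma}^0A_d^2(\psi)\,d\psi,\qquad \bar F=\kappa^2(\delta D+L),\\
\bar E=\beta PB_1\big(A_1D^{-1}A_1^T+B_1D^{-1}B_1^T+D^{-1}+\bar BD^{-1}\bar B^T\big)B_1^TP .
\end{gather*}
The stability condition of \cite{RK} is
\begin{equation}\label{theta}
\Theta=\begin{bmatrix}
Q-\bar E-(1+\xi)\delta D&P\breve B&P\bar B\\
\breve B^TP&(\xi-1)\delta D-\bar F&0\\
\bar B^TP&0&L
\end{bmatrix}>0 .
\end{equation}

\begin{theorem}[{\cite[Theorem 3]{RK}}]\label{t1}
Under Assumption \ref{a1}, if $K_1,K_2,h,\varsigma$ satisfy \eqref{theta}, then the closed loop \eqref{plant}, \eqref{law}, \eqref{adapt} is UUB.
\end{theorem}

\begin{proof}
We show that \eqref{theta} cannot hold. Let
\[
A_0=A+\breve B=\begin{bmatrix}0&I\\-K_1&0\end{bmatrix},\qquad Z=\begin{bmatrix}I&-I&0\end{bmatrix}^T .
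\]
If $\Theta>0$, then, since $Q=-(A^TP+PA)$,
\[
0<Z^T\Theta Z=-(A_0^TP+PA_0)-(\bar E+2\delta D+\bar F)\le-(A_0^TP+PA_0).
\]
Multiplying on both sides by $P^{-1/2}$ and taking the trace gives $0<-2\tr A_0$. But $\tr A_0=0$. Thus no parameters satisfy the hypothesis, and the theorem follows.
\end{proof}

\begin{remark}
The matrix $\breve B$ cancels all the velocity feedback in $A$. Condition \eqref{theta} treats it as a perturbation, and so requires the undamped oscillator $\ddot e_1=-K_1e_1$ to be asymptotically stable. Reversing the sign of the blocks $P\breve B$ and $\breve B^TP$ does not help, since $Z=[I\ \ I\ \ 0]^T$ then gives the same contradiction. The proof also establishes \cite[Theorem 2]{RK}, which has the same hypothesis.
\end{remark}

\subsection{Boundedness under Satisfiable Conditions}
Substituting \eqref{law} into the definition of $\sigma_1$ gives the case $\nu=1$ of
\begin{equation}\label{err}
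\dot e=A_1e+(B_1+\nu\breve B)e_h-\bar B\int_{-\varsigma}^0A_d(\psi)e(t-h+\psi)\,d\psi+B\sigma,\qquad \sigma=\Delta u_h+\sigma_1 .
\end{equation}
Here the error that the estimator makes on $q^d$ is counted in $\sigma_1$. By \eqref{mom} and Taylor's formula, it is bounded whenever $\ddot q^d$ is. The equation printed in \cite[(44)]{RK} is the case $\nu=0$. We treat both cases. Since $\ddot e_1$ depends only on $\sigma_1$ and on values at least $h$ old, solutions for a given bounded $\sigma_1$ exist for all $t\ge0$ by the method of steps.

For $\nu=0$, we use the condition
\begin{equation}\label{condA}
Q>\bar E+(2+\kappa^2)\delta D+\kappa^2L+P\bar BL^{-1}\bar B^TP .
\end{equation}
It follows from \eqref{theta} without using the blocks that contain $\breve B$. Indeed, it says that the sum of the $(2,2)$ block and the Schur complement $\Theta_{11}-P\bar BL^{-1}\bar B^TP$ is positive definite.

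Condition \eqref{condA} can be satisfied for every Hurwitz $A$. Take $Q=D=I$, and choose $L$ large and $\beta$ small so that $\bar E+P\bar BL^{-1}\bar B^TP<I/2$. Since $\kappa$ is proportional to $1/\varsigma$, the remaining terms are below $I/2$ for large $\varsigma$ and small $h$.

For $\nu=1$, let $w(\psi)=-\int_{-\varsigma}^{\psi}A_d(\theta)\,d\theta$ and $\omega=\int_{-\varsigma}^0|w(\psi)|\,d\psi$. By \eqref{mom}, $w$ vanishes at both endpoints and has integral $1$. Hence $\omega\ge1$, and by scaling $\omega$ does not depend on $\varsigma$. We use the condition
\begin{equation}\label{condB}
2\omega(h+\varsigma)\,\|PB_1\|\,(1+\omega\|B_1\|)<\lambda_{\min}(Q),
\end{equation}
which holds for all sufficiently small $h+\varsigma$.

\begin{theorem}\label{t2}
Suppose that $\nu=0$ and \eqref{condA} holds, or that $\nu=1$ and \eqref{condB} holds. Then there are $C,\rho>0$ such that, for every locally integrable $\sigma$ and continuous initial history, the solution of \eqref{err} satisfies
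\begin{equation}\label{iss}
\|e(t)\|\le C\exp(-\rho t)\sup_{[-h-\varsigma,0]}\|e\|+C\int_0^t\exp(-\rho(t-\theta))\,\|\sigma(\theta)\|\,d\theta,\qquad t\ge0 .
\end{equation}
\end{theorem}

\begin{proof}
We use the following standard fact \cite[Chs. 6 and 7]{HV}. If a linear autonomous retarded equation with bounded delays has no characteristic root in $\re z\ge0$, then its homogeneous solutions and its fundamental matrix decay exponentially. Variation of constants then gives \eqref{iss}. It therefore suffices to exclude a number $z$ with $\re z\ge0$ and a complex vector $v\ne0$ such that
\begin{equation}\label{char}
zv=\big(A_1+a(B_1+\nu\breve B)-b\bar B\big)v,\qquad a=\exp(-zh),\quad b=a\int_{-\varsigma}^0A_d(\psi)\exp(z\psi)\,d\psi .
\end{equation}
For such $z$ we have $|a|\le1$, and $|b|\le\kappa$ by the Cauchy-Schwarz inequality.

\textbf{Case (i):} $\nu=0$. Write $1-a=mz$, where $m=\int_{-h}^0\exp(z\theta)\,d\theta$ and $|m|\le h$. Using \eqref{char} twice,
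\[
zv=Av-b\bar Bv-mB_1(A_1+aB_1-b\bar B)v .
\]
Multiply by $2v^*P$ and take real parts. The first term gives $-v^*Qv$. To the other four apply $2|x^*y|\le x^*W^{-1}x+y^*Wy$, with $W=L$ for the term $b\bar Bv$ and $W=D/\beta$ for the three terms containing $m$. This gives
\[
0\le2(\re z)\,v^*Pv\le v^*\big(-Q+P\bar BL^{-1}\bar B^TP+\kappa^2L+\bar E+(2+\kappa^2)\delta D\big)v,
\]
which contradicts \eqref{condA}.

\textbf{Case (ii):} $\nu=1$. Integration by parts gives $b=zg$, where $g=\int_{-\varsigma}^0w(\psi)\exp(z(\psi-h))\,d\psi$. The first block row of \eqref{char} says that $v=[v_1^T\ \ zv_1^T]^T$, so $b\bar Bv=g\breve Bv$. With $G=\operatorname{diag}(aI,gI)$, equation \eqref{char} becomes
\[
zv=(A_1+B_1G)v=Av-B_1(I-G)v .
\]
Since $\|G\|\le\omega$, we have $|z|\le1+\omega\|B_1\|$. Since $w$ has integral $1$ and $|1-\exp(-z\theta)|\le|z|\theta$ for $\theta\ge0$, we have $\|I-G\|\le\omega(h+\varsigma)|z|$. Hence
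\[
0\le2(\re z)\,v^*Pv\le\big(-\lambda_{\min}(Q)+2\omega(h+\varsigma)\|PB_1\|(1+\omega\|B_1\|)\big)\|v\|^2,
\]
which contradicts \eqref{condB}.
\end{proof}

\begin{corollary}\label{c1}
Under Assumption \ref{a1} and the hypotheses of Theorem \ref{t2}, the error is UUB, for any $f$ and any $\alpha>0$, in each of the following situations.
\begin{enumerate}
\item As postulated in \cite{RK}, a single constant $\Gamma$ satisfies $\frac h\beta\int_{t-h}^t(B\sigma)^TDB\sigma\,d\theta\le\Gamma$ for all $t\ge h$ and all solutions considered. Any number exceeding
\[
\frac{C}{1-\exp(-\rho h)}\sqrt{\frac{\beta\Gamma}{\lambda_{\min}(D)}}
\]
is then an ultimate bound.
\item The gain satisfies $0\le\hat c\le\bar c$ for $t\ge-h$, for example because \eqref{adapt} is stopped at a ceiling $\bar c$. Any number exceeding $C(c+\alpha\bar c)/\rho$ is then an ultimate bound.
\end{enumerate}
\end{corollary}

\begin{proof}
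In the first situation, the Cauchy-Schwarz inequality bounds the integral of $\|\sigma\|$ over any interval of length $h$ by $\sqrt{\beta\Gamma/\lambda_{\min}(D)}$. Split the integral in \eqref{iss} into such intervals and sum the geometric series. In the second, \eqref{law} gives $\|\sigma\|\le c+\alpha\bar c$, and \eqref{iss} applies directly.
\end{proof}

\begin{remark}
Case (i) and the first part of the corollary give a second proof of Theorem \ref{t1} in the setting of the original argument, namely the printed error equation with $\Gamma$ given. This proof does not use the infeasibility of \eqref{theta}, and it needs only the satisfiable condition \eqref{condA}. In \cite{RKL}, the missing term is restored by adding $K_2\dot e_{1h}$ to $\sigma$ in the equation with $\nu=0$. Theorem \ref{t2} allows any $\sigma$, so the same proof covers that reading of $\Gamma$. The constants $C$ and $\rho$ are not computed here.
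\end{remark}

\subsection{Necessity of a Bound on the Switching Gain}
Corollary \ref{c1} assumes more than Assumption \ref{a1}. Some additional assumption is unavoidable.

\begin{theorem}\label{t3}
Consider \eqref{law}, \eqref{adapt} and \eqref{err} with $\nu\in\{0,1\}$, $q^d=0$ and $f=\|s\|-\|s_h\|$, and regard $\sigma_1$ as a free input. Let the gains make $A$ Hurwitz, and let $Q>0$ and $h,\varsigma,\alpha,\epsilon,\gamma,c>0$ be arbitrary. Start with $e=0$ and $\Delta u=0$ for $t\le0$, and with any $\hat c(0)>\gamma$. Then:
\begin{enumerate}
\item some input with $\|\sigma_1\|\le c$ gives $\hat c(t)\to\infty$;
\item for all $R,t_*>0$, some input with $\|\sigma_1\|\le c$ gives $\|e(t)\|>R$ at a time $t>t_*$.
\end{enumerate}
\end{theorem}

\begin{proof}
See the Appendix.
\end{proof}

\begin{remark}
Thus, if Assumption \ref{a1} is the only information on $\sigma_1$, no satisfiable condition on $K_1,K_2,h,\varsigma$ can replace \eqref{theta} in Theorem \ref{t1}. Theorem \ref{t3} does not assert that a particular plant generates these inputs, and it does not concern the modified controller of \cite{RKL}.
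\end{remark}

\section{Conclusion}
The boundedness theorem for TARC follows from a trace computation, which shows that its hypothesis is empty. The intended bound holds under satisfiable conditions once the switching gain, or the energy of the forcing term over each delay interval, is uniformly bounded. The original adaptive law does not ensure this against arbitrary bounded uncertainty. A ceiling on the gain together with \eqref{condB} does give ultimate boundedness of the actual loop under Assumption \ref{a1}, and it requires no knowledge of $c$.

\appendices
\section{Proof of Theorem \ref{t3}}
Partition $P$ and $Q$ into $n\times n$ blocks. The Lyapunov equation gives $P_{12}K_1+K_1^TP_{21}=Q_{11}>0$, so there is a unit vector $v$ with $p=P_{21}v\ne0$. Since $q^d=0$,
\[
s=P_{21}e_1+P_{22}\int_{-\varsigma}^0A_d(\psi)e_1(t+\psi)\,d\psi .
\]
Any $C^2$ function $e_1$ that vanishes for $t\le0$ is a trajectory for some input: compute $s$, $\hat c$ and $\Delta u$ from it, and solve the second block row of \eqref{err} for $\sigma_1$.

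\textbf{Step 1: A pulse that raises the gain.} For $T>1$, choose a $C^2$ function $x$ supported in $[0,T+1]$, with $|x|\le T+1$ and $x(t)=t$ on $[1,T]$. For $e_1=xv$, the signal $s$ is supported in $[0,T+1+\varsigma]$ and is $O(T)$. By \eqref{mom}, it equals $tp+P_{22}v$ on $[1+\varsigma,T]$. The norm of this affine function is eventually strictly increasing. Hence $f>0$ on $[t_0,T]$ for some $t_0$ independent of $T$. The rest of the support has length independent of $T$, so
\[
J:=\int_{\{f>0\}}\|s\|\,dt-\int_{\{f\le0\}}\|s\|\,dt\ \ge\ \tfrac12\|p\|T^2-O(T).
\]
Fix $T$ so large that $J>0$, and put $S=\int\|s\|\,dt$.

\textbf{Step 2: Repeating the pulse.} Let $t_j=j(T+1+\varsigma+h)$ for $j\ge1$, and restart the notation with $t_0=0$. On $[t_{j-1},t_j]$ set
\[
e_1(t)=\frac\eta j\,x(t-t_{j-1})v,\qquad\text{where }0<\eta S<\hat c(0)-\gamma .
\]
Then $e$ vanishes on $[t_j-h-\varsigma,t_j]$ and $s$ vanishes on $[t_j-h,t_j]$, so the pulses do not interact. Scaling a pulse does not change the sign of $f$. By induction, the gain stays above $\gamma$, the $j$th pulse changes it by at most $\eta S/j$ at any time, and
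\[
\hat c(t_j)=\hat c(0)+\eta J\sum_{i=1}^j\frac1i\longrightarrow\infty .
\]
On $[t_{j-1},t_j]$ we have $\hat c\le\hat c(0)+\eta Sj$, and always $\|\Delta u\|\le\alpha\hat c\|s\|/\epsilon$. The required input on this interval therefore satisfies
\[
\|\sigma_1\|\le C_1\frac\eta j\big(1+\hat c(0)+\eta Sj\big)\le C_1\eta\big(1+\hat c(0)+\eta S\big),
\]
with $C_1$ independent of $\eta$ and $j$. For small $\eta$ this is at most $c$, which proves the first assertion.

\textbf{Step 3: Exciting the large gain.} Use this input up to time $t_j$, and $\sigma_1=cv$ afterwards. Put $\theta=t-t_j$. For $0\le\theta\le h$, all delayed terms in \eqref{err} vanish. On that interval,
\[
e_1=\tfrac12c\,\theta^2v,\qquad s=\tfrac12c\,\theta^2\big(p+O(\theta)\big),
\]
and neither function depends on $j$. Choose $\theta_0\in(0,h]$ such that $p^Ts>0$ on $(0,\theta_0]$. There $\hat c\ge\hat c(t_j)-O(1)$, so \eqref{law} gives
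\[
\int_{t_j}^{t_j+\theta_0}p^T\Delta u\,dt\longrightarrow-\infty\qquad(j\to\infty).
\]
Now integrate the second block row of \eqref{err} over $h\le\theta\le h+\theta_0$. Apart from $\Delta u_h$ and the constant input, its right-hand side involves only the motion on $-\varsigma\le\theta\le h$, which is independent of $j$. So is the initial value $\dot e_1(t_j+h)=chv$. Hence $p^T\dot e_1(t_j+h+\theta_0)\to-\infty$. Since $t_j\to\infty$, the second assertion follows. \hfill$\square$

\end{document}
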